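# Value-at-Risk as a restricted distortion risk measure: how many scenarios are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagos, Espinoza, Moreno and Vielma showed that the weights of a distortion risk measure need not be nonnegative when the axioms are imposed only on affine functions of a random vector. In this paper we ask whether the weights need to be ordered. We study the extreme case of Value-at-Risk, the $k$-th largest of $N\ge 2k$ losses, for distinct, equally likely scenarios that affinely span $\mathbb R^d$, $d\ge2$. We show that it can satisfy all the restricted axioms, for every $d$ and $k$. The least $N$ for which this can happen at some $m\ge2$ consecutive ranks is exactly $(d+1)(1+d+\dots+d^{m-2}+d^{m-1}/2)$. For a single rank, the least $N$ has order $d^k$ when $k$ is fixed, and lies between constant multiples of $k^{(d-2)/6}$ and $k^{d-1}$ when $d$ is fixed. In particular, the tail probability $k/N$ can stay bounded away from zero as $N$ grows in the plane, but not in any fixed dimension $d\ge9$.

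## 1. Introduction

On a finite uniform probability space, a distortion risk measure is a weighted average of the sorted losses, with weights that are nonnegative and nonincreasing (Bertsimas and Brown, 2009). Lagos et al. (2015) observed that portfolio problems need the axioms only on affine functions of a fixed random vector. They showed that nonnegativity can then be relaxed, and they identified the resulting measures as *epsilon scalings* of the classical ones. Their weights remain ordered, and they note that their family does not give a full characterization. In this paper we study how far the ordering can be relaxed as well. The natural test case is Value-at-Risk (VaR), which puts all the weight on one rank.

VaR is not convex in general (Artzner et al., 1999). At tail probabilities below one half it is convex on portfolios of elliptical vectors (Embrechts et al., 2002), and of vectors uniform on a centrally symmetric convex body (Meyer and Reisner, 1991). Geometrically, this is the question of whether Dupin's floating body exists; see Nagy et al. (2019). Empirical quantiles behave differently. They need not support the region they enclose (Kong and Mizera, 2012), and historical VaR can violate subadditivity when the true VaR does not (Daníelsson et al., 2013). We know of no earlier study of how large a finite scenario set must be for VaR to be convex.

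We consider distinct, equally likely scenarios spanning $\mathbb R^d$, $d\ge2$. For generic scenarios the ordering cannot be relaxed at all. For special scenarios, however, VaR of any prescribed rank is a restricted distortion risk measure, and it need not be an epsilon scaling. We determine the exact number of scenarios needed to have $m\ge2$ consecutive such ranks. For a single rank $k\le N/2$, we show that the number is $\Theta(d^k)$ for fixed $k$. For fixed $d$ it is only polynomial in $k$, but the exponent must grow linearly with $d$.

The last bound is the hardest. The closest bounds we know, those of Aichholzer et al. (2009) on $(\le k)$-facets, assume general position, whereas convexity of VaR forces many collinear triples. We therefore prove a bound for arbitrarily degenerate hyperplane arrangements.

Section 2 fixes notation and background. Section 3 describes what convexity of VaR requires of the scenarios. Section 4 gives the constructions and the exact result, Section 5 proves the remaining lower bounds, and Section 6 concludes.

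## 2. Notation and Background on Restricted Risk Measures

### 2.1. Notation

We write $x'u$ for the inner product. For a polytope $P$, the set of vertices is $\operatorname{ext}(P)$, the outer normal cone of a face $G$ is $C(G)$, and the tangent cone at a vertex $v$ is $\Gamma_v:=\operatorname{cone}(P-v)$. A *generic* choice is one that avoids finitely many proper algebraic subsets. Positive constants depending only on $d$ are written $c_d$, $C_d$ or $\kappa_d$.

A *scenario set* is a set $S$ of $N$ **distinct** points that **affinely spans** $\mathbb R^d$, where $d\ge2$. The vector $\tilde u$ is uniform on $S$, and $\mathcal V$ is the space of losses $x'\tilde u+x_0$. For $T\subseteq S$, let $L_j^T(x)$ be the $j$-th largest of the numbers $x'u$, $u\in T$, counted with multiplicity. We put $L_j:=L_j^S$.

### 2.2. Distortion Risk Measures

A *distortion risk measure over $\mathcal V$* is a function $\mathcal V\to\mathbb R$ that is convex, monotone, positively homogeneous, translation equivariant, additive on comonotone pairs and law invariant. For weights $q\in\mathbb R^N$ with sum one, the function
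$$\rho_q(x'\tilde u+x_0):=x_0+\sum_{j=1}^Nq_jL_j(x)$$
always has the last four properties.

If $q_1\ge\dots\ge q_N$, then $\sum_jq_jL_j$ is the support function of a polytope $\Pi_q$, the *uncertainty set*, which contains $\mathbb E[\tilde u]$. The classical measures have in addition $q_N\ge0$. Lagos et al. (2015, Corollary 3.5 and Proposition 4.3) replace this condition by $\Pi_q\subseteq\operatorname{conv}(S)$. They show that the resulting measures have the form $\varepsilon\rho+(1-\varepsilon)\mathbb E$, with $\rho$ classical and $\varepsilon\ge0$.

### 2.3. Value-at-Risk

VaR at tail probability $\delta\in[(k-1)/N,k/N)$ is $x_0+L_k(x)$. It is monotone, so it is a distortion risk measure over $\mathcal V$ exactly when $L_k$ is convex.

**Definition 2.1.** Rank $k$ is *coherent* for $S$ if $L_k$ is convex. Let $n_1(d,k)$ be the least $N\ge2k$ for which rank $k$ is coherent for some scenario set of size $N$ in $\mathbb R^d$. Define $n_2(d,k)$ likewise, requiring both ranks $k$ and $k+1$ to be coherent.

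If rank $k$ is coherent, then $L_k$ is the support function of a polytope $P_k$. The vertices of $P_k$ are the gradients of $L_k$, so they are scenarios. Convexity also gives $L_k(x)\ge-L_k(-x)=L_{N+1-k}(x)$, and hence $N\ge 2k-1$. The condition $N\ge2k$ thus excludes only the median, which is linear whenever it is convex.

Distinctness of the scenarios is essential. Repeating every scenario $k$ times would make $L_k=L_1$.

**Example 2.1.** Let $S$ consist of the vertices and edge midpoints of a simplex. Then $L_2(x)$ is the average of the two largest vertex losses, so rank 2 is coherent.

## 3. Coherent Ranks and Their Uncertainty Sets

We begin with a local formula. Fix $\bar x$ and $k$. Let $T$ be the set of scenarios with $\bar x'u=L_k(\bar x)$, and let $a$ be the number of scenarios with a larger value. For small $y$,
$$L_{a+i}(\bar x+y)=L_k(\bar x)+L_i^T(y),\qquad 1\le i\le|T|. \tag{1}$$
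If $T$ lies on a line, the gradients of $L_i^T$ are the $i$-th points of $T$ from the two ends. In that case
$$L_i^T\text{ is convex}\iff 2i\le|T|+1,\qquad L_i^T\text{ is linear}\iff 2i=|T|+1. \tag{2}$$

The hypothesis of the next result holds almost surely for independent samples from a density.

**Proposition 3.1.** *Suppose that no two of the $\binom N2$ segments joining scenarios have the same direction. Then $\rho_q$ is convex over $\mathcal V$ if and only if $q_1\ge\dots\ge q_N$.*

*Proof.* Only necessity needs proof. Join a generic $x$ to $-x$ by a path that crosses the distinct hyperplanes $(u-v)^\perp$, $u\neq v\in S$, one at a time. For each $j<N$, the set of the $j$ highest scenarios changes along the path. Hence at some crossing two scenarios $u,v$ exchange ranks $j$ and $j+1$. Near that point, $\sum_iq_iL_i(x)$ is a linear function plus $\frac12(q_j-q_{j+1})|x'(u-v)|$. Convexity gives $q_j\ge q_{j+1}$. ∎

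For a coherent rank $k$, we say that a scenario $p$ *splits* a face $G$ of $P_k$ if $x'p-L_k(x)$ takes both positive and negative values on $C(G)$.

**Lemma 3.2.** *Let rank $k$ be coherent.*

1. *No scenario splits an edge of $P_k$.*
2. *The scenarios that split a vertex $v$ lie on at most $k-1$ lines through $v$. If rank $k+1$ is also coherent, no vertex is split.*
3. *If $N\ge2k$, and in particular if rank $k+1$ is coherent, then $P_k$ has dimension $d$.*

*Proof.* For 1, suppose that $p$ splits the edge $[v,w]$. Then $p$ is not on the line of this edge, and $x'(p-v)$ vanishes on a nonempty part of the relative interior of $C([v,w])$. Take $\bar x$ generic in that part. The tied set $T$ then consists of the scenarios in the plane $\operatorname{aff}\{v,w,p\}$. By (1) and homogeneity, with $i=k-a$,
$$L_i^T(y)=\max\{y'v,y'w\}\quad\text{for all }y.$$

Let $y$ be generic and parallel to this plane. Applying the identity to $y$ and $-y$ shows that exactly $|T|-2i$ points of $T$ have values strictly between $y'v$ and $y'w$. If $y$ is nearly orthogonal to $v-w$, these are just the points of $T$ in the open segment $(v,w)$. If $y$ is nearly orthogonal to $p-(v+w)/2$, they include all those points and also $p$. This is a contradiction.

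For 2, suppose that $p$ splits $v$. Take $\bar x$ generic in $\operatorname{int}C(v)\cap(p-v)^\perp$, so that $T$ consists of the scenarios on the line through $v$ and $p$. Here $L_i^T(y)=y'v$, so by (2) the point $v$ is the middle point of $T$, and $|T|\ge3$. For generic $x\in C(v)$, each such line therefore contains one of the $k-1$ scenarios above $v$. Moreover, $L^T_{i+1}$ is not convex, so by (1) neither is $L_{k+1}$.

For 3, if $1\le\dim P_k<d$, then any scenario outside $\operatorname{aff}(P_k)$ splits every edge, contrary to 1. If $P_k$ is a point, then $L_k=L_{N+1-k}$, so $N=2k-1$. ∎

## 4. Truncation of an Uncertainty Set

Both of our constructions use a single operation, which raises the rank at one vertex.

**Definition 4.1.** Let $P$ be a $d$-dimensional polytope and let $A$ be a finite set disjoint from $P$. The pair $(P,A)$ is *compatible* if $p-v\in\Gamma_v\cup(-\Gamma_v)$ for all $p\in A$ and $v\in\operatorname{ext}(P)$. The *load* of $v$ is the number of $p\in A$ with $p-v\in-\Gamma_v$.

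For $x\in\operatorname{int}C(v)$, the load counts the points of $A$ with $x'p>x'v$. Consequently, if every load equals $k-1$, then rank $k$ is coherent, with $P_k=P$, for every finite $S$ such that
$$A\cup\operatorname{ext}(P)\subseteq S\subseteq A\cup P. \tag{3}$$

To *truncate* a vertex $v$, choose a closed halfspace $J$ that misses $v$ and contains the other vertices in its interior. Then replace $(P,A)$ by $(P\cap J,A\cup\{v\})$.

**Lemma 4.2.** *Truncation preserves compatibility. The surviving vertices keep their loads, and each new vertex has load one more than that of $v$.*

*Proof.* A surviving vertex $u$ keeps its tangent cone, and $v-u\in\Gamma_u$.

At a new vertex $w$, the tangent cone is that of $Q:=(v+\Gamma_v)\cap J$. It contains the recession cone $\Gamma_v$ of $Q$. The part of $v+\Gamma_v$ outside $J$ lies in $P$, so a point $p\in A\cap(v+\Gamma_v)$ belongs to $Q$. Then $p-w$ lies in the tangent cone at $w$. If instead $p\in v-\Gamma_v$, which includes the case $p=v$, then $w-p=(w-v)+(v-p)\in\Gamma_v$. Such a point counts toward the load of $w$. ∎

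**Theorem 4.3.** *Let $d\ge2$ and $m\ge2$. The least size of a scenario set in $\mathbb R^d$ that has $m$ consecutive coherent ranks is*
$$\nu(d,m):=(d+1)\left(1+d+\dots+d^{m-2}+\tfrac12d^{m-1}\right).$$
*It is attained by a set for which ranks $1,\dots,m$ are coherent.*

*Proof.* For the construction, start from a simplex $P_1$ and $A=\emptyset$. Obtain $P_{j+1}$ by truncating each vertex of $P_j$ in turn, until $P_{m-1}$ is reached. Each $P_j$ is simple and has $(d+1)d^{j-1}$ vertices, all of load $j-1$. Let $S$ consist of the vertices of $P_1,\dots,P_{m-1}$ and the edge midpoints of $P_{m-1}$. Then $|S|=\nu(d,m)$, and ranks $1,\dots,m-1$ are coherent by (3).

To check rank $m$, take a vertex $v$ of $P_{m-1}$ and $x\in\operatorname{int}C(v)$. Use affine coordinates in which $v=0$ and its neighbors are the unit vectors. In these coordinates all $x_i$ are negative. The scenarios ranked below $v$ lie in the nonnegative orthant. Those that are not edge midpoints of $P_{m-1}$ are vertices of $P_{m-1}$ or lie outside it, so their coordinate sums are at least 1. The midpoints have coordinate sums at least $1/2$. Hence $L_m(x)=\frac12\max_ix_i$, which is the largest value at a midpoint. Thus $L_m$ is the support function of the convex hull of the midpoints.

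For the lower bound, let ranks $k,\dots,k+m-1$ be coherent. Their polytopes have disjoint vertex sets. Indeed, if $v$ is a vertex of $P_j$ and $x\in C(v)$ is generic, then $x'v>L_l(x)$ for all $l>j$.

Let $k\le j\le k+m-2$. By Lemma 3.2, $P_j$ has dimension $d$, so it has at least $d+1$ vertices and at least $\frac d2|\operatorname{ext}(P_j)|$ edges. Take an edge and a generic $\bar x$ in its normal cone, and apply (1) at rank $j$, with $i=j-a$. The set $T$ lies on the line of the edge, and the endpoints of the edge are the $i$-th points of $T$ from the two ends. By (2), $|T|\ge2i$.

Formula (1) therefore applies to rank $j+1$, and its coherence gives $|T|\ge2i+1$. The $(i+1)$-th points from the two ends are then vertices of $P_{j+1}$ in the relative interior of the edge. If rank $j+2$ is coherent, the same argument gives $|T|\ge2i+3$, so these two points are distinct.

The number of vertices thus grows by a factor of at least $d$ at every step except the last, where the factor is at least $d/2$. Summing gives $N\ge\nu(d,m)$. ∎

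A run of consecutive coherent ranks therefore has length $O(\log N/\log d)$. A single rank can be cheaper, because the ranks above it need not be coherent.

**Example 4.1.** Let $P$ be the inner pentagon of a regular pentagram and let $A$ be the set of its five tips. This pair is compatible and all loads equal 2. Hence rank 3 is coherent with 10 scenarios, while $\nu(2,3)=15$.

In fixed dimension the saving is exponential.

**Proposition 4.4.** *For all $d\ge2$ and $k\ge1$, we have $n_1(d,k)\le n_2(d,k)\le C_dk^{d-1}$.*

*Proof.* By Theorem 4.3 we may assume that $n:=k-1\ge d$. Choose $a_1,\dots,a_n\in\mathbb R^d$, any $d$ of which are linearly independent. Put
$$A:=\{\pm a_1,\dots,\pm a_n\},\qquad \Phi(x):=\sum_{p\in A}(x'p-1)^+,\qquad K:=\{x:\Phi(x)\le R\}.$$
The points that satisfy $|a_i'x|\le1$ for at least $d$ indices form a bounded set. Choose $R$ so large that this set lies in the interior of the polytope $K$, and let $P$ be the polar of $K$. Each hyperplane $x'p=1$ meets $\operatorname{int}K$, so $A\cap P=\emptyset$.

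On a facet of $K$, the sum $\Phi$ of convex functions is constant, so each summand is affine there. Hence $x'p-1$ does not change sign on the facet. If $v$ is the corresponding vertex of $P$, this says that $x'(p-v)$ does not change sign on $C(v)$. So $(P,A)$ is compatible. By the choice of $R$, every load lies between $n-d+1$ and $n$.

We next bound the size of $K$. A boundary point lies on at most $d-1$ of the hyperplanes $x'p=1$, and therefore on at most $2^{d-1}$ facets. A vertex lies on exactly $d-1$ of these hyperplanes. Otherwise $\Phi$ would be locally affine on a plane through it, and it would be interior to a segment of $K$. Thus $K$ has at most $2^d\binom n{d-1}$ vertices, each lying in a bounded number of faces. Barycentric subdivision of $\partial K$ now triangulates the normal cones of the vertices of $P$ into $O_d(n^{d-1})$ simplicial cones in total.

Perform $d-1$ rounds, in each of which every current vertex of load less than $n$ is truncated. All loads then equal $k-1$. Perform one more round in which every vertex is truncated, and let $S=A\cup\operatorname{ext}(P)$ for the final pair. By (3), ranks $k$ and $k+1$ are coherent.

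Truncating $v$ replaces $C(v)$ by the cones spanned by its facets and the outer normal of $J$. Each round therefore multiplies the number of simplicial cones by at most $d$. This number bounds the number of vertices, so $|S|=O_d(n^{d-1})$. ∎

**Remark 4.1.** For $k\ge2$, these examples can be changed so that VaR is not an epsilon scaling, without changing $N$ or losing a coherent rank. Place the origin in the interior of $\operatorname{conv}(S)$. Choose a vertex $u^1$ of this hull and a vector $b$ with $b'u^1=1>b'u$ for all other scenarios. For $0<\theta<1$, apply the projective map $u\mapsto u/(1-\theta b'u)$.

The set $P_j$ is characterized by meeting exactly those closed halfspaces that contain at least $j$ scenarios, and the map preserves this property. As $\theta\to1$, the mean tends to infinity, while $P_k$ stays bounded because $u^1\notin P_k$. Eventually $P_k$ does not contain the mean, whereas every $\Pi_q$ does.

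## 5. Lower Bounds for a Single Rank

### 5.1. The Dual Arrangement

Let $K$ be a $d$-dimensional polytope and let $\mathcal H$ be a finite set of distinct affine hyperplanes. A point is *regular* if it lies on none of them, and the *regions* are the components of the set of regular points. A hyperplane *cuts* a set that has points strictly on both of its sides. Let $\operatorname{sep}(y,z)$ be the number of hyperplanes that cut $\{y,z\}$.

The *depth* of a regular point is
$$D(z):=\min\{\operatorname{sep}(z,y):y\text{ regular},\ y\notin K\}.$$
It is constant on regions, and a region of positive depth lies in $K$.

**Lemma 5.1.** *Let rank $k\le N/2$ be coherent, and translate $S$ so that $0\in\operatorname{int}P_k$. Let $K$ be the polar of $P_k$, and let $\mathcal H$ consist of the hyperplanes $x'p=1$ for $p\in S\setminus P_k$. Then:*

1. *$D(0)\ge k-1$, and no hyperplane contains a facet of $K$.*
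2. *$K$ has at most $N$ facets, and each meets at most $2^{k-1}$ regions.*
3. *No face of codimension two is cut. If rank $k+1$ is coherent, no facet is cut.*

*Proof.* For generic $y\notin K$ we have $L_k(y)>1$. The $k-1$ scenarios with $y'p>L_k(y)$ lie outside $P_k$, and their hyperplanes separate $y$ from $0$. Each hyperplane meets $\operatorname{int}K$ because $p\notin P_k$. This proves 1.

The face of $K$ dual to $G$ is $\{x\in C(G):L_k(x)=1\}$. It is cut by the hyperplane of $p$ exactly when $p$ splits $G$. On the facet dual to $v$, scenarios on a common line through $v$ induce the same cut. Statements 2 and 3 now follow from Lemma 3.2. ∎

We will repeatedly pass to *generic sections*. Given a linear subspace $W$ and a generic $z\in\operatorname{int}K$, let $Z=z+W$. Every intersection of members of $\mathcal H$ and facet hyperplanes of $K$ either misses $Z$ or meets it transversally. This has three consequences.

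- The nonempty traces of $\mathcal H$ are distinct hyperplanes of $Z$. Hence the depth of $z$ in the section is at least $D(z)$.
- For $\gamma\le\dim Z$, the faces of $K\cap Z$ of codimension $\gamma$ are traces of distinct faces of $K$ of codimension $\gamma$.
- The section inherits the property that no hyperplane contains a facet, and the property that no face of codimension $\gamma$ is cut.

**Lemma 5.2.** *Suppose that no hyperplane contains a facet, and that some regular point of $K$ has depth at least $c$. Then there are at least $\binom{d+1}{c+1}$ pairs consisting of a facet and a region that meets it.*

*Proof.* This is clear if $c=0$ or $d=1$. Otherwise, take a region of depth at least $c$ and a hyperplane $H\in\mathcal H$ that supports one of its facets. The neighboring region across $H$ meets $\operatorname{int}K$ and has depth at least $c-1$. Take generic sections parallel to $H$ through these two regions. The sections lie on opposite sides of $H$, so they yield different pairs. By induction on $d$, there are at least $\binom d{c+1}+\binom dc=\binom{d+1}{c+1}$ pairs. ∎

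### 5.2. Large Depth Forces Many Faces

Lemma 5.2 gives nothing when $c>d$. For that range we use the standard device of counting cells by their lowest points.

Let $X$ be a nonempty intersection of hyperplanes, of codimension $r$, and consider the arrangement of all hyperplanes that contain $X$. We call its regions *chambers*. Let $b(X)$ be the number of $r$-element subsets of this arrangement with intersection $X$. Let $\mu(X)\ge1$ be the absolute value of its Möbius invariant.

Greene and Zaslavsky (1983) proved that a generic linear function on the quotient $\mathbb R^d/X$ is positive on exactly $\mu(X)$ chambers. By taking limits, every linear function on the quotient is nonnegative on at least $\mu(X)$ chambers. The following inequality controls the loss caused by degeneracy. It may be known, and we prove it in the appendix.

**Lemma 5.3.** *For distinct hyperplanes, $b(X)\le\mu(X)^2$.*

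**Proposition 5.4.** *Let $\gamma\in\{1,2\}$ and $d\ge\gamma$. Suppose that no face of $K$ of codimension $\gamma$ is cut, and that some regular point has depth at least $c\ge1$. Then the number $f$ of faces of codimension $\gamma$ satisfies*
$$f\ge\kappa_d\,c^{(d-\gamma)/(\gamma+1)}.$$

*Proof.* We use induction on $d$, the case $d=\gamma$ being trivial. Put
$$\lambda:=2d+1,\qquad s:=\lfloor c/\lambda^d\rfloor,\qquad t_i:=\lambda^is.$$
Since $f\ge1$, we may assume that $s\ge1$. It then suffices to prove the bound with $s$ in place of $c$.

For any point $y$, let $h(y)$ be the number of hyperplanes through $y$, and let $\operatorname{rk}(y)$ be the codimension of their intersection. Let $D(y)$ be the largest depth of a region whose closure contains $y$. Then
$$D(z)\ge D(y)-h(y)-\operatorname{sep}(y,z)\quad\text{for all }y,z. \tag{4}$$
To see this, move slightly from $z$ toward a point of the deepest region at $y$. A hyperplane that separates the resulting regular point from that region either contains $y$ or cuts $\{y,z\}$.

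Call a point $y$ with $\operatorname{rk}(y)=r$ *rich* if $r\le d-\gamma$, $h(y)\ge t_r$ and $D(y)\ge t_r$. Because the hyperplanes are distinct, rich points have $r\ge2$. We distinguish two cases.

- In Case A there is a rich point. Choose one, $y$, with $r$ as small as possible. Let $B$ be an open ball centered at $y$ that meets only the hyperplanes through $y$.
- In Case B there is no rich point. Put $r:=d-\gamma+1$ and $B:=\mathbb R^d$.

Write $t:=t_{r-1}\ge s$. In both cases $B$ contains a regular point $z_0$ with $D(z_0)\ge\lambda t$, and
$$\operatorname{rk}(z)<r\ \text{ and }\ D(z)\ge t\quad\Longrightarrow\quad h(z)<t. \tag{5}$$

*Step 1: many deep flats.* Let $0\le i\le r-2$. Suppose that $z_i\in B$ lies on independent hyperplanes $H_1,\dots,H_i$, that $\operatorname{rk}(z_i)=i$, and that $D(z_i)\ge(\lambda-2i)t$. By (5), $h(z_i)<t$.

Choose a generic $z\in B\cap H_1\cap\dots\cap H_i$ with $\operatorname{sep}(z_i,z)\ge s$. In Case A, take $z$ near $2y-z_i$, since $h(y)-h(z_i)\ge s$. In Case B, take $z\notin K$ and use (4). By genericity, the segment from $z_i$ to $z$ crosses the separating hyperplanes at points with $\operatorname{rk}=i+1$.

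Any of the first $s$ hyperplanes crossed, with ties broken arbitrarily, may serve as $H_{i+1}$. Let $z_{i+1}$ be its crossing point. By (4), $D(z_{i+1})\ge(\lambda-2i-2)t$, so the process can continue.

We obtain $s^{r-1}$ ordered tuples $(H_1,\dots,H_{r-1})$. Let $\mathcal X$ be the set of their intersections. By Lemma 5.3,
$$s^{r-1}\le(r-1)!\sum_{X\in\mathcal X}\mu(X)^2. \tag{6}$$
Each $X\in\mathcal X$ contains a point $z_X\in B$ with $\operatorname{rk}(z_X)=r-1$, $D(z_X)\ge3t$ and $h(z_X)<t$. By (4), every region at $z_X$ has depth at least $2s$.

*Step 2: Case A.* Let $Y$ be the intersection of the hyperplanes through $y$. The regions that meet $B$ correspond bijectively to the chambers around $Y$. Let $M$ be the number of these regions that have depth at least $s$. We claim that
$$\sum_{X\in\mathcal X}\mu(X)\le2M,\qquad s\,\mu(X)\le M\quad\text{for each }X\in\mathcal X. \tag{7}$$

For the first inequality, work in $\mathbb R^d/Y$ and choose a linear function $\psi$ that is nonzero at every $z_X$. The ray through $z_X$ meets one of the two slices $\psi=\pm1$ in a vertex of the induced arrangement. Fix a generic linear function on each slice. That vertex is then the lowest point of $\mu(X)$ cells, all of which belong to chambers counted by $M$. A chamber gives at most one cell in each slice, and a cell has at most one lowest point.

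For the second inequality, note that there are at least $\mu(X)$ chambers around $X$. Inside each, take a generic segment from near $z_X$ to near $2y-z_X$. It stays in $B$ and crosses at least $s$ hyperplanes, one at a time. The first $s$ regions that it visits have depth at least $s$. This proves (7).

From (6) and (7) we get $M^2\ge s^r/(2\,d!)$. Through each of the $M$ regions take a generic section parallel to $Y$. It has dimension $d-r\ge\gamma$ and contains a point of depth at least $s$. It also lies in a single chamber around $Y$. An uncut face cannot meet two such chambers, so induction gives
$$f\ge M\,\kappa_{d-r}\,s^{(d-r-\gamma)/(\gamma+1)}.$$
Since $r/2\ge r/(\gamma+1)$, the required bound follows.

*Step 3: Case B.* Now each $X\in\mathcal X$ has dimension $\gamma$. It meets $\operatorname{int}K$, because all regions at $z_X$ lie in $K$.

Let $\varphi$ be a generic linear function. Let $a_\varphi(w)$ be the number of faces of codimension $\gamma$ on which $w$ minimizes $\varphi$, so that $\sum_wa_\varphi(w)=f$. We claim that
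$$a_\varphi(w)\ge\mu(X)\quad\text{if }w\text{ minimizes }\varphi\text{ on }K\cap X. \tag{8}$$

Let $\pi:\mathbb R^d\to\mathbb R^d/X$ be the quotient map, with $\pi(X)=0$. The function
$$g(\eta):=\min\{\varphi(z):z\in K,\ \pi(z)=\eta\}$$
is convex and finite near $0$. A subgradient $\psi$ at $0$ satisfies $\varphi(z)\ge\varphi(w)+\psi(\pi(z))$ on $K$. Hence at least $\mu(X)$ chambers $Q$ around $X$ satisfy $\varphi\ge\varphi(w)$ on $K\cap\overline Q$.

Fix such a chamber $Q$, and take generic translates of $X$ inside $Q$ that converge to $X$. The minimizers of $\varphi$ on these sections of $K$ are vertices of the sections, so they lie in faces of $K$ of codimension $\gamma$. They converge to $w$, because $g$ is continuous at $0$ and $w$ is the unique minimizer on $K\cap X$. Some face of codimension $\gamma$ therefore meets $Q$ and contains $w$. Being uncut, it lies in $\overline Q$, so $w$ is its minimizer. Different chambers give different faces, which proves (8).

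Assign to $X$ the minimizer $w$ and the maximizer $\bar w\ne w$ of $\varphi$ on $K\cap X$. By (8),
$$\mu(X)^2\le a_\varphi(w)\,a_{-\varphi}(\bar w).$$

If $\gamma=1$, the pair $(w,\bar w)$ determines the line $X$.

If $\gamma=2$, at most $2f$ planes of $\mathcal X$ have the same pair. Indeed, take a linear function that is constant on the line $w\bar w$ and nonconstant on each of these planes, and let $\chi$ be a small generic perturbation of it. On each polygon $K\cap X$, the minimizer or the maximizer of $\chi$ lies off that line, and so determines $X$. By (8) applied to $\pm\chi$, there are at most $2f$ such points.

For either value of $\gamma$ we obtain $\sum_X\mu(X)^2\le2f^{\gamma+1}$. Since $r-1=d-\gamma$, inequality (6) completes the proof. ∎

### 5.3. The Number of Scenarios

**Theorem 5.5.** *For all $d\ge2$ and $k\ge2$,*
$$2^{1-k}\binom{d+1}{k}\ \le\ n_1(d,k)\ \le\ \tfrac94\,d^k,$$
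$$c_d\,k^{(d-2)/6}\ \le\ n_1(d,k)\ \le\ C_d\,k^{d-1},$$
$$c_d\,k^{(d-1)/2}\ \le\ n_2(d,k)\ \le\ C_d\,k^{d-1}.$$

*Proof.* The upper bounds follow from Proposition 4.4 and from Theorem 4.3, since $2k\le\nu(d,k)\le\frac94d^k$.

For the lower bounds, use the arrangement of Lemma 5.1 with $c=k-1$. Lemma 5.2 gives $2^{k-1}N\ge\binom{d+1}k$. The polytope $K$ has at most $\binom N2$ faces of codimension two, so Proposition 5.4 with $\gamma=2$ gives $N^2\ge\kappa_d(k-1)^{(d-2)/3}$. If rank $k+1$ is coherent, we may take $\gamma=1$ and obtain $N\ge\kappa_d(k-1)^{(d-1)/2}$. ∎

**Corollary 5.6.** *For fixed $k\geq 2$, we have $n_1(d,k)=\Theta(d^k)$ as $d\to\infty$. In the plane, $n_1(2,k)=\Theta(k)$. If $d\ge9$, every coherent rank $k\le N/2$ satisfies*
$$k/N\le C_d\,N^{-(d-8)/(d-2)}.$$

*Proof.* These statements follow from Theorem 5.5 and $n_1(2,k)\ge2k$. ∎

**Example 5.1.** The experiments of Lagos et al. (2015) include 20 and 200 assets with $N=500$ and $\delta N=5$. By Theorem 5.5, coherence of rank 5 requires at least 1272 scenarios when $d=20$, and more than $1.6\times10^8$ when $d=200$, however the scenarios are placed.

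## 6. Conclusions

For distinct, equally likely scenarios, restricting the axioms to affine losses can remove the ordering condition on the weights, even to the point of admitting VaR. This does not happen for generic scenarios. For VaR, we have determined the number of scenarios required exactly for a run of at least two consecutive ranks, and up to a constant factor for each fixed rank.

We have not determined the exact exponent of $k$ in fixed dimension $d\ge3$. Our bounds show that it grows linearly with $d$, but they leave open whether $n_1(d,k)$ is superlinear in $k$ for $3\le d\le8$. The lower bounds also concern VaR only, and other unordered weights may require fewer scenarios.

## Appendix A. Proof of Lemma 5.3

*Proof.* We use induction on the codimension $r$ of $X$. For $r=1$, both sides equal one.

For $r\ge2$, let $Z$ range over the intersections of codimension $r-1$ that contain $X$. Let $m_Z$ be the number of hyperplanes that contain $X$ but not $Z$. We use two classical facts, both in Stanley (2007).

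- By Weisner's theorem, $\mu(X)=\sum_{Z\not\subseteq H}\mu(Z)$ for each hyperplane $H\supseteq X$ of the arrangement.
- By the broken circuit theorem, for any ordering of the hyperplanes containing $X$, $\mu(X)$ counts the bases that contain no broken circuit. A broken circuit is a minimal dependent set with its least element removed.

Fix $r$ independent hyperplanes containing $X$. No $Z$ lies in all of them, so the first fact gives
$$\sum_Z\mu(Z)\le r\,\mu(X).$$

Next fix $Z$, and order the hyperplanes that contain $Z$ first. Take a basis for $Z$ with no broken circuit, and add any one hyperplane $H$ of the $m_Z$ others. Suppose that the resulting basis contains a broken circuit. That broken circuit must include $H$. A circuit cannot have exactly one member that fails to contain $Z$, so the removed least element also fails to contain $Z$. By the ordering, no member of the circuit then contains $Z$. The circuit thus has only two members, which is impossible for distinct hyperplanes. The second fact therefore gives
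$$m_Z\,\mu(Z)\le\mu(X).$$

Finally, counting bases with one marked element and using the induction hypothesis,
$$r\,b(X)=\sum_Zm_Z\,b(Z)\le\sum_Zm_Z\,\mu(Z)^2\le\mu(X)\sum_Z\mu(Z)\le r\,\mu(X)^2.\qquad∎$$
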